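# On the Best Linear Rate when the Curvature Vanishes at the Minimizer

Claude

*Autonomous unpublished manuscript*

We determine how fast a convex function $\phi$ can be minimized under the assumption of Baji and Cabot

$$(\star)\qquad m\,|x-\bar x|^q\,I\le\nabla^2\phi(x)\le M\,|x-\bar x|^q\,I,$$

where $q>0$ and $\bar x$ is the unknown minimizer. Set $\kappa=M/m$ and $\alpha=\min\{1/2,\,2/(q+2)\}$. Suppose that $\kappa^\alpha$ exceeds an absolute constant and that the dimension is unrestricted. Then reducing a known bound on the distance to $\bar x$ by a factor $\varepsilon\le1/4$ takes $\kappa^\alpha\ln(1/\varepsilon)$ queries, up to absolute constants. The lower bound applies to randomized methods that receive the derivatives of all orders. For $q\ge2$ it is attained by a gradient method without memory, so neither inertia nor curvature information improves the order. In infinite dimension it also excludes superlinear convergence on the class. We extend the result to bounds on higher derivatives, and we compute the exact worst-case factor of the curvature-dependent steplength.

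*Keywords:* Unconstrained convex optimization, gradient method, degenerate minimizer, oracle complexity, lower bound

*Mathematics Subject Classification:* 65K10, 90C25, 90C60

## 1. Introduction

Let $H$ be a real separable Hilbert space, with scalar product $\langle.,.\rangle$ and norm $|\,.\,|$. By discretizing a dynamical system from [2], Baji and Cabot [6] obtained the algorithm

$$(GCM)\qquad x_{n+1}=x_n-\lambda_n\nabla\phi(x_n),\qquad \lambda_n=\frac{h\,|\nabla\phi(x_n)|^2}{\langle\nabla^2\phi(x_n).\nabla\phi(x_n),\nabla\phi(x_n)\rangle}.$$

They proved that it converges linearly under $(\star)$ for small $h>0$, although the Hessian vanishes at $\bar x$. For fixed $q$, their proof guarantees a reduction by a constant factor in about $\kappa^4$ iterations. Linear convergence under related assumptions was later obtained for exponentially increasing steplengths [14] and for the Polyak steplength [19]. Under $(\star)$, the estimate of [19] gives about $\kappa$ iterations.

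We ask how far these rates can be improved, by any steplength or by any other use of derivatives. The answer is

$$\kappa^{1/2}\ \text{ queries if } 0<q\le2,\qquad\qquad \kappa^{2/(q+2)}\ \text{ queries if } q\ge2.\tag{1}$$

The main result is the lower bound, see Theorem 3.5. The first order in (1) is attained by restarting Nesterov's method, see Theorem 4.2. The second is attained by a steplength depending only on $|\nabla\phi(x_n)|$, see Theorem 4.1. Thus beyond quartic growth a plain gradient method does better than $\sqrt\kappa$, and it cannot be accelerated, even with the full Hessian. By comparison, the worst-case order of $(GCM)$ with the best $h$ is exactly $\kappa^2$, see Proposition 4.4.

One may suspect that the Hessian is useless only because $(\star)$ does not control its variations. We therefore also impose scale-invariant bounds on the derivatives up to an order $k\le q+2$. The exponent of $\kappa$ then becomes

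$$\frac{2}{\max\{q+2,\ 3k-2\}},$$

see Corollary 4.3. The same gradient method remains optimal as soon as $q\ge3k-4$.

Lower bounds in which a maximum of shifted coordinates is uncovered one coordinate at a time go back to Nemirovski and Yudin [17]. Smoothed versions appear in [1, 9, 12]. The exponent $2/(3k-2)$ is known for functions with a uniformly bounded $k$-th derivative [3], and up to logarithms for randomized methods [9]. Bai and Bullins [5] and Bai [4] treat uniformly convex functions; the linear regime studied in [4] has the same exponent as our endpoint $k=q+2$. Goujaud, Taylor and Dieuleveut [10] show, with nonsmooth examples, that a quadratic upper bound on the values does not permit acceleration. Asymptotic lower bounds for other classes are given by Hinder and Jiang [13].

These works do not require the curvature to decay at the unknown minimizer, and this requirement is the difficulty here. The maximum must be smoothed finely near the queries, in order to hide the next coordinate, whereas $(\star)$ tolerates only coarse smoothing close to $\bar x$. We meet both conditions, at all scales and without losing convexity, by giving each term of the maximum its own smoothing width.

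## 2. Basic assumptions

We fix $q>0$ and $0<m<M$, and we write $p=q+2$ and $\kappa=M/m$. For an integer $k$ with $2\le k\le p$, consider the hypotheses

$$(\mathcal H_k)\quad\begin{cases}\phi:H\to\mathbb R\text{ is of class }\mathcal C^2\text{, has a minimizer }\bar x\text{ and satisfies }(\star).\\ \phi\text{ is of class }\mathcal C^k\text{ on }H\setminus\{\bar x\}\text{, where }\|D^i\phi(x)\|\le M|x-\bar x|^{p-i}\text{ for }2\le i\le k.\end{cases}$$

Assumption $(\mathcal H_2)$ is exactly the assumption $(\mathcal H)$ of [6]. Each $(\mathcal H_k)$ is invariant under translations and under the scalings $\phi\mapsto t^p\phi(\cdot/t)$, $t>0$. We set

$$\gamma=\max\{p,\ 3k-2\}.$$

The letters $c$ and $C$ denote positive constants which may change from line to line and **depend only on $k$**.

Let $r=|x-\bar x|$. Integrating $(\star)$ along $[\bar x,x]$ gives a self-adjoint operator $A(x)$ such that

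$$\nabla\phi(x)=A(x)(x-\bar x),\qquad \frac{m\,r^q}{q+1}I\le A(x)\le\frac{M\,r^q}{q+1}I.\tag{2}$$

A second integration gives

$$\frac{m\,r^p}{p(p-1)}\le\phi(x)-\min\phi\le\frac{M\,r^p}{p(p-1)}.\tag{3}$$

A *query* at $x$ returns $\phi(x)$ and all the derivatives of $\phi$ that exist at $x$. A *method* starts from $x_0=0$ and chooses $x_{n+1}$ as a measurable function of a random seed and of the answers at $x_0,\dots,x_n$. It may know $q$, $m$, $M$ and a bound $R$ on $|x_0-\bar x|$. This covers $(GCM)$, its finite difference variants, and the Barzilai–Borwein, inertial, Newton and tensor methods. An exact proximal step is not a query in this sense.

## 3. A lower bound for all methods

### 3.1. A smoothed maximum with several widths

Fix a nondecreasing $\mathcal C^\infty$ function $\tau:\mathbb R\to[0,2]$, equal to $0$ on $]-\infty,0]$ and to $2$ on $[1,+\infty[$. Fix also a $\mathcal C^\infty$ probability density $\pi$ on $\mathbb R$ supported in $[1,2]$, and set

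$$\chi(y)=\int_1^2\min\{1,y/\omega\}\,\pi(\omega)\,d\omega.$$

The function $\chi$ is of class $\mathcal C^\infty$, with $\chi(0)=0$ and $\chi=1$ on $[2,+\infty]$.

Let $\mathcal F$ be a countable family of functions $f:H\to\mathbb R$, called *pieces*, each with a *width* $\eta_f>0$. Define

$$T_{\mathcal F}(x,t)=\sum_{f\in\mathcal F}\tau\Big(\frac{f(x)-t}{\eta_f}\Big),\qquad S_{\mathcal F}(x)=\int_0^{+\infty}\chi\big(T_{\mathcal F}(x,t)\big)\,dt,\qquad L_{\mathcal F}(x)=\sup_{f\in\mathcal F}\big(f(x)-\eta_f\big).$$

The integrand equals $1$ for $t<L_{\mathcal F}(x)$ and $0$ for $t\ge\sup_f f(x)$. Therefore

$$L_{\mathcal F}(x)\le S_{\mathcal F}(x)\le\max\{0,\ \sup\nolimits_f f(x)\}.\tag{4}$$

A piece is *active* at $x$ if $f(x)\ge L_{\mathcal F}(x)$. An inactive piece contributes to $T_{\mathcal F}(x,t)$ only for $t<L_{\mathcal F}(x)$. Hence, if the supremum defining $L_{\mathcal F}(x)$ is attained, deleting inactive pieces changes neither $L_{\mathcal F}(x)$ nor $S_{\mathcal F}(x)$.

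**Lemma 3.1.** *Let $\mathcal F$ be a finite family of convex $\mathcal C^\infty$ functions. Then $S_{\mathcal F}$ is convex and of class $\mathcal C^\infty$. Let $x,v\in H$ and $a_f\ge0$ satisfy $|D^if(x)[v]^i|\le\eta_f\,a_f^i$ for all $f\in\mathcal F$ and $1\le i\le k$. Then for $2\le i\le k$,*

$$|D^iS_{\mathcal F}(x)[v]^i|\le C\Big(\sum_f a_f^2\Big)^{i/2-1}\sum_f\eta_f\,a_f^2.\tag{5}$$

*Proof.* The integrand is smooth and vanishes for large $t$, locally uniformly in $x$, so $S_{\mathcal F}$ is smooth. Let $\sigma(y)=\int_{-\infty}^y\tau$. Since $T_{\mathcal F}$ is nonincreasing in $t$, we have

$$\int_0^{+\infty}\min\Big\{1,\frac{T_{\mathcal F}(x,t)}{\omega}\Big\}dt=\min_{s\ge0}\Big\{s+\frac1\omega\int_s^{+\infty}T_{\mathcal F}(x,t)\,dt\Big\}=\min_{s\ge0}\Big\{s+\frac1\omega\sum_f\eta_f\,\sigma\Big(\frac{f(x)-s}{\eta_f}\Big)\Big\}.$$

The last expression has the form of the certainty equivalent of Ben-Tal and Teboulle [7]. As $\sigma$ is convex and nondecreasing, the term in braces is convex in $(x,s)$, so its minimum is convex in $x$. Averaging over $\omega$ shows that $S_{\mathcal F}$ is convex.

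Now fix $t$, and let $\partial$ denote differentiation at $x$ in the direction $v$. Let $\tau_f$ be the term of $T=T_{\mathcal F}$ associated with $f$. For $1\le i\le k$ we have $|\partial^i\tau_f|\le Ca_f^i$, and $\partial^i\tau_f=0$ unless $f(x)-\eta_f<t<f(x)$. Let $Q(t)$ be the sum of $a_f^2$ over the pieces satisfying this last condition. Then $|\partial^iT|\le C\,Q^{i/2}$ for $2\le i\le k$.

For $i=1$ we use $\tau'^2\le2\|\tau''\|_\infty\tau$, which holds because $\tau\ge0$. With the Cauchy–Schwarz inequality, it gives $|\partial T|\le C\sqrt{TQ}$. All the derivatives of $\chi$ vanish when $T\ge2$, so the chain rule yields $|\partial^i\chi(T)|\le C\,Q(t)^{i/2}$. Inequality (5) follows, since $Q\le\sum_f a_f^2$ and $\int Q\,dt\le\sum_f\eta_fa_f^2$. $\square$

### 3.2. Construction of the objective function

Fix an integer $N\ge1$ and a number of blocks $J\in\{1,2,\dots\}\cup\{+\infty\}$. Let the vectors $e_n$ $(0\le n<JN)$ and $b_j$ $(0\le j<J)$ together form an orthonormal family. Put $R_j=1000^{-j}$ for $j\in\mathbb Z$. For $0\le j<J$, set

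$$I_j=\{jN,\dots,jN+N-1\},\qquad u_j=R_j\Big(b_j+\frac1{\sqrt N}\sum_{n\in I_j}e_n\Big).$$

For the other $j\in\mathbb Z$, set $I_j=\emptyset$ and $u_j=0$. Define

$$\bar x=\sum_{l}u_l,\qquad \bar x_j=\sum_{l<j}u_l,\qquad d_j=\bar x-\bar x_j,\qquad \ell_j(x)=2\langle x,d_j\rangle.$$

The number $|d_j|$ does not depend on the orthonormal family, and $|d_j|\le\frac32R_j$. Since $\bar x_j\perp d_j$, we have

$$|x-\bar x|^2+\ell_j(x)=|x-\bar x_j|^2+|d_j|^2.\tag{6}$$

Thus adding $\ell_j$ to $|x-\bar x|^2$ removes all dependence on the vectors of the blocks $l\ge j$. For $n\in I_j$, let

$$y_n(x)=\sqrt N\,\langle\bar x-x,e_n\rangle=R_j-\sqrt N\,\langle x,e_n\rangle.$$

The pieces of *level* $j\in\mathbb Z$ are

$$\begin{aligned}
f_n(x)&=\ell_j(x)+14R_j\,y_n(x)-\Big(11+\frac{n-jN}{N}\Big)R_j^2, && n\in I_j,\\
g_{j,n}(x)&=\ell_j(x)+14R_j\,y_n(x)-14R_j^2+8R_j\langle x,b_j\rangle, && n\in I_j,\\
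g_{j,n}(x)&=\ell_j(x)+14R_j\,y_n(x)-14R_j^2, && n\notin I_j,\ \ 0\le n<JN,\\
w_j(x)&=\ell_j(x)+4R_j\sqrt{R_j^2+|x-\bar x_j|^2}-14R_j^2.
\end{aligned}$$

The *fine* pieces $f_n$ have width $R_j^2/(2N)$. The others have width $R_j^2$.

The fine pieces form the chain that a method has to uncover. The pieces $g_{j,n}$ cover them wherever their curvature would be too large. The pieces $w_j$ cover the smaller scales far from $\bar x$, in the spirit of the wall function of [8].

Let $S$ and $L$ be the functions of Section 3.1 for the family of all these pieces, and set

$$\psi(x)=|x-\bar x|^2+S(x),\qquad \phi=\psi^{p/2}.\tag{7}$$

We measure the distance to $\bar x$ in two ways:

$$r(x)=|x-\bar x|,\qquad\rho(x)=\max\{r(x),\ \sup\nolimits_n y_n(x)\}.$$

The function $\rho$ is $\sqrt N$-Lipschitz, and $r\le\rho\le\sqrt N\,r$.

**Lemma 3.2.** *For every $j\in\mathbb Z$ and every piece $f$ of level $j$, we have on $H$*

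$$f\le25R_j\,\rho-R_j^2,\qquad L\ge R_j\,\rho-21R_j^2.\tag{8}$$

*In particular $S(\bar x)=0$. At every $x\ne\bar x$, the following properties hold.*

*(a) We have $c\rho^2\le L\le S\le C\rho^2$. If a piece of level $j$ satisfies $f\ge L/2$, then $c\rho\le R_j\le25\rho$.*

*(b) If $n\notin I_j$ and $y_n\le R_j/5$, then $g_{j,n}<w_j-R_j^2$, so $g_{j,n}$ is inactive.*

*(c) If some fine piece is active, then $\rho\le Cr$.*

*(d) Only finitely many pieces are active at $x$. If a subfamily $\mathcal G$ contains them, then $S=S_{\mathcal G}$ and $L=L_{\mathcal G}$ near $x$.*

*Proof.* We have $0\le\ell_j(\bar x)=2|d_j|^2\le\frac92R_j^2$ and $y_n(\bar x)=0$, while $\langle\bar x,b_j\rangle=R_j$ for $0\le j<J$. Substitution shows that $f(\bar x)\le-R_j^2$ for each piece of level $j$. Since $\ell_j$ is $3R_j$-Lipschitz, we also have $f(x)-f(\bar x)\le(3+14+8)R_j\rho$. This proves the first inequality of (8).

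Next, $\ell_j\ge-3R_jr$ and $|x-\bar x_j|\ge r-\frac32R_j$. Hence

$$w_j-R_j^2\ge R_j\,r-21R_j^2,\qquad g_{j,n}-R_j^2\ge R_j(14y_n-11r)-15R_j^2.$$

The second inequality of (8) follows from the left estimate if $\rho=r$. If $\rho>r$, it follows from the right one by taking the supremum over $n$.

(a) Choosing $j$ with $\rho/42000<R_j\le\rho/42$ in (8) gives $L\ge\rho^2/84000$. By (8), every piece is at most $(25\rho/2)^2$, and (4) gives the bounds on $S$. If $f\ge L/2$, then $25R_j\rho-R_j^2\ge c\rho^2$, which gives both bounds on $R_j$.

(b) We have $w_j-g_{j,n}\ge4R_j^2-14R_jy_n>R_j^2$.

(c) If $f_n$ is active with $n\in I_j$, then $f_n\ge g_{j,n}-R_j^2$. This implies $\langle x,b_j\rangle\le R_j/2$, whence $r\ge R_j/2\ge c\rho$ by (a).

(d) Take a ball $U$ around $x$ on which $\rho(x)/2\le\rho\le2\rho(x)$. By (a), the pieces outside finitely many levels are smaller than $L/2$ on $U$. The functions $y_n$ share a Lipschitz constant, and $\sum_ny_n(x)^2<+\infty$. After shrinking $U$, property (b) therefore applies throughout $U$ to all but finitely many pieces of the remaining levels.

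Thus, on $U$, the function $L$ is the maximum of $f-\eta_f$ over a fixed finite set of pieces, and all other pieces are inactive. By continuity, we can shrink $U$ again so that every piece inactive at $x$ is inactive on $U$. Such pieces can be deleted. $\square$

### 3.3. Estimates for the derivatives

**Proposition 3.3.** *The function $\phi$ defined by (7) is of class $\mathcal C^\infty$ on $H\setminus\{\bar x\}$, and $\min\phi=\phi(\bar x)=0$. It satisfies $(\mathcal H_k)$ with the constants $1$ and $(C_0N)^{\gamma/2}$ in place of $m$ and $M$, where $C_0$ depends only on $k$.*

*Proof.* By Lemmas 3.1 and 3.2(d), the function $S$ is smooth on $H\setminus\{\bar x\}$, with $\nabla^2S\ge0$. Since $\psi\ge r^2$, the function $\phi$ is smooth there too, and

$$\nabla^2\phi\ge\tfrac p2\,\psi^{q/2}\,\nabla^2\psi\ge p\,r^qI\ge r^qI.$$

Fix $x\ne\bar x$ and a unit vector $v$, and write $v_n=\langle v,e_n\rangle$. By Lemma 3.2(a), the active pieces occupy at most $C$ levels, on each of which $c\rho\le R_j\le25\rho$. Since $\sum_ny_n^2\le N\rho^2$, Lemma 3.2(b) shows that at most $CN$ pieces are active. We apply Lemma 3.1 to the active pieces, with

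$$a_{w_j}=\frac C\rho,\qquad a_{g_{j,n}}=\frac{C\,(1+\sqrt N|v_n|)}{\rho},\qquad a_{f_n}=\frac{CN(1+\sqrt N|v_n|)}{\rho}.$$

Let $\Lambda=N$ if some fine piece is active, and $\Lambda=1$ otherwise. As $\sum_nv_n^2\le1$, the sums over the active pieces satisfy

$$\sum_fa_f^2\le\frac{C\Lambda^2N}{\rho^2},\qquad\sum_f\eta_fa_f^2\le C\Lambda N.$$

From (5) we deduce, for $2\le i\le k$,

$$|D^i\psi(x)[v]^i|\le C\,\Lambda^{i-1}N^{i/2}\rho^{2-i}.\tag{9}$$

This also holds for $i=1$. Indeed, the ball of center $x$ and radius $\rho(x)/(2\sqrt N)$ does not contain $\bar x$. On this ball $S$ is convex and $0\le S\le C\rho(x)^2$, so $|\nabla S(x)|\le C\sqrt N\rho$.

For $1\le i\le k$, the derivative $D^i\phi(x)[v]^i$ is a sum of at most $C$ terms

$$\tfrac p2\big(\tfrac p2-1\big)\cdots\big(\tfrac p2-s+1\big)\,\psi^{p/2-s}\prod_{t=1}^sD^{i_t}\psi(x)[v]^{i_t},\qquad i_t\ge1,\quad i_1+\dots+i_s=i.$$

Using (9), the bounds $c\rho^2\le\psi\le C\rho^2$ and $p^k\le C^p$, and polarization, we obtain

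$$\|D^i\phi(x)\|\le C^p\,\Lambda^{i-1}N^{i/2}\rho^{p-i}.$$

Recall that $i\le p$. There are two cases.

- If no fine piece is active, then $\Lambda=1$ and $\rho\le\sqrt N\,r$, so $\|D^i\phi(x)\|\le C^pN^{p/2}\,r^{p-i}$.
- If a fine piece is active, then $\rho\le Cr$ by Lemma 3.2(c), so $\|D^i\phi(x)\|\le C^pN^{(3i-2)/2}\,r^{p-i}$.

Both bounds are at most $(C_0N)^{\gamma/2}r^{p-i}$ for a suitable $C_0$. Finally, $\phi=O(r^p)$, $\nabla\phi=O(r^{p-1})$ and $\nabla^2\phi=O(r^q)$ near $\bar x$. Since $q>0$, the function $\phi$ is of class $\mathcal C^2$ on $H$, with zero gradient and Hessian at $\bar x$. $\square$

The two cases in this proof produce the two regimes in (1).

### 3.4. Information contained in a query

Set $\delta=1/(100N)$. For $n\in I_j$, we say that $x$ satisfies $(P_n)$ if

$$|\langle x,b_l\rangle|\le\delta R_l\quad(j\le l<J),\qquad\qquad\sqrt N\,|\langle x,e_\nu\rangle|\le\delta R_l\quad(j\le l<J,\ \nu\in I_l,\ \nu\ge n).$$

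**Lemma 3.4.** *Let $n\in I_j$. There is a function $\psi_n$, determined by $e_0,\dots,e_n$ and $b_0,\dots,b_{j-1}$ alone, such that every $x$ satisfying $(P_n)$ has the properties*

$$\psi=\psi_n\ \text{ near }x,\qquad|x-\bar x|\ge0.99\,R_j.\tag{10}$$

*Proof.* The inequality follows from $\langle\bar x-x,b_j\rangle\ge(1-\delta)R_j$. Let $\mathcal G_n$ consist of

- the pieces $w_l$ with $l\le j$;
- the pieces $f_\nu$ with $\nu\le n$;
- the pieces $g_{l,\nu}$ with $l\le j$ and $\nu\le n$, except those with $l=j$ and $\nu\in I_j$.

Let $\psi_n$ be the smoothed maximum of the functions $|\cdot-\bar x|^2+f$, $f\in\mathcal G_n$, with unchanged widths. By (6), it involves only the announced vectors. We show that every piece outside $\mathcal G_n$ is inactive at $x$. There are four kinds of such pieces.

(i) *The pieces $g_{j,\nu}$ with $\nu\in I_j$.* We have $f_\nu-g_{j,\nu}\ge(2-8\delta)R_j^2>\eta_{f_\nu}$.

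(ii) *The pieces $f_\nu$ with $\nu\in I_j$ and $\nu>n$.* We have $f_n-f_\nu\ge(1/N-28\delta)R_j^2>\eta_{f_n}$.

(iii) *The pieces $g_{l,\nu}$ with $l\le j$, $\nu>n$ and $\nu\notin I_l$.* Here $\nu\in I_{l'}$ for some $l'>l$. Hence $y_\nu\le(1+\delta)R_{l'}\le R_l/5$, and Lemma 3.2(b) applies.

(iv) *The pieces of level greater than $j$.* Let $\xi$ be the minimum of $\sqrt N\langle x,e_\nu\rangle/R_j$ over $\nu\in I_j$. Taking $\nu=n$ shows that $\xi\le\delta$. Moreover $\langle x,u_j\rangle\ge(\xi-\delta)R_j^2$, and $|\langle x,u_l\rangle|\le2\delta R_l^2$ for $l>j$. Consequently $\ell_j(x)\ge(2\xi-3\delta)R_j^2$. For an index $\nu$ attaining $\xi$, we get

$$L\ge f_\nu-\eta_{f_\nu}\ge\big(2\xi-3\delta+14(1-\xi)-12-\tfrac12\big)R_j^2\ge\big(\tfrac32-15\delta\big)R_j^2\ge R_j^2.$$

Together with (8), this gives $22L\ge L+21R_j^2\ge R_j\rho$. By (8) again, a piece of level greater than $j$ is at most $25R_{j+1}\rho=R_j\rho/40<L$.

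Lemma 3.2(d) now shows that $S=S_{\mathcal G_n}$ and $L_{\mathcal G_n}>0$ near $x$. At such points $x'$, we have $\chi(T_{\mathcal G_n}(x',t))=1$ for $t\le0$. A translation of the variable $t$ gives

$$\psi_n(x')=\int_{-|x'-\bar x|^2}^{+\infty}\chi\big(T_{\mathcal G_n}(x',t)\big)\,dt=|x'-\bar x|^2+S(x')=\psi(x').\qquad\square$$

### 3.5. The lower bound

**Theorem 3.5.** *For every integer $k\ge2$ there is a constant $K$, depending only on $k$, with the following property. Let $q>0$ satisfy $k\le q+2$, and assume that $\kappa^{2/\gamma}\ge K$. Let $R>0$ and $\beta\in\,]0,1[$.*

*(a) Suppose that $H$ is infinite-dimensional. For every method, there is a function $\phi$ satisfying $(\mathcal H_k)$, of class $\mathcal C^\infty$ on $H\setminus\{\bar x\}$, with $\min\phi=0$ and $|x_0-\bar x|=R$, such that with probability at least $1-\beta$,*

$$|x_n-\bar x|\ge\frac R2\,\exp\big(-K\,n\,\kappa^{-2/\gamma}\big)\quad\text{for all }n\in\mathbb N.\tag{11}$$

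*(b) Given $n_0\in\mathbb N$, the same conclusion holds for all $n\le n_0$ if $\dim H$ is finite and exceeds a number depending only on $k,q,\kappa,n_0,\beta$.*

*Proof.* Take $K=14C_0$ and $N=\lfloor\kappa^{2/\gamma}/C_0\rfloor$, so that $N\ge\kappa^{2/\gamma}/(2C_0)$. By Proposition 3.3, the function $m\psi^{p/2}$ satisfies $(\mathcal H_k)$ for every choice of the orthonormal family. By scaling, we may assume that $R=|d_0|\le3/2$. It remains to choose the family.

(a) Take $J=+\infty$ and fix an orthonormal basis of $H$. We select the $e_n$ and $b_j$ deterministically from this basis, while defining random vectors $\tilde x_0=0,\tilde x_1,\dots$

At stage $n\in I_j$, the vectors $\tilde x_0,\dots,\tilde x_n$ are already defined. Their coordinates in the basis tend to zero for every seed, hence in probability. We can therefore select an unused basis vector $e_n$ such that

$$\mathbb P\Big(\max_{t\le n}\sqrt N\,|\langle\tilde x_t,e_n\rangle|>\delta R_j\Big)\le\beta\,2^{-n-2}.$$

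If $n$ is the last element of $I_j$, we then select $b_j$ in the same way.

The function $\psi_n$ is now determined. We give the method the answer of $m\psi_n^{p/2}$ at $\tilde x_n$, or a fixed arbitrary answer if this function is not smooth near $\tilde x_n$. The next point chosen by the method is $\tilde x_{n+1}$.

With probability at least $1-\beta$, none of the exceptional events occurs. Then every $\tilde x_n$ satisfies $(P_n)$, because the vectors involved in $(P_n)$ are selected at stage $n$ or later. By (10), all the answers are those of $m\psi^{p/2}$. By induction, $(\tilde x_n)$ is the sequence $(x_n)$ that the method generates on this function. By (10) again,

$$|x_n-\bar x|\ge0.99\cdot1000^{-n/N}\ge\frac R2\,e^{-7n/N},$$

which implies (11).

(b) Take $J$ finite with $JN>n_0$. We first show that, for some $\delta'>0$ depending only on $N$ and $J$, conclusion (10) holds whenever

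$$|\langle x,e\rangle|\le\delta'|x|\quad\text{for every vector }e\text{ involved in }(P_n).\tag{12}$$

By Lemma 3.2(a), there is an absolute constant $C_1\ge3$ such that, if $|x|\ge C_1$, every active piece has a level $l<0$ with $R_l\ge c|x|$. For such $x$, an active piece outside $\mathcal G_n$ must be some $g_{l,\nu}$ with $\nu>n$. But (12) gives $y_\nu\le1+\sqrt N\delta'|x|\le R_l/5$ for small $\delta'$, so this piece is inactive by Lemma 3.2(b). Thus $\psi=\psi_n$ near $x$ as before, and $|x-\bar x|\ge1$. If instead $|x|\le C_1$, then (12) implies $(P_n)$ for small $\delta'$.

By Bessel's inequality, a given $x$ violates $|\langle x,e\rangle|\le\delta'|x|$ for at most $\delta'^{-2}$ basis vectors $e$. By averaging, at each selection there is an unused basis vector for which one of $\tilde x_0,\dots,\tilde x_n$ violates it with probability at most

$$\frac{JN\,\delta'^{-2}}{\dim H-J(N+1)}.$$

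There are $J(N+1)$ selections, so the total probability is at most $\beta$ when $\dim H$ is large. We conclude as in (a). $\square$

**Remark 3.6.** In (a), one function serves for all $n$, so the theorem also bounds asymptotic rates. By (2), a deterministic method which guarantees $|\nabla\phi(x_n)|=O(t^n)$ on the class, even with a constant depending on $\phi$, must have $t\ge\exp\big(-K(q+1)\kappa^{-2/\gamma}\big)$. In particular, no method converges superlinearly on the whole class. The condition $q>0$ is essential here, since Newton's method is locally superlinear when $q=0$.

## 4. Upper bounds

### 4.1. A steplength depending only on the gradient

Consider the algorithm

$$(RG)\qquad x_{n+1}=x_n-\lambda_n\nabla\phi(x_n),\qquad\lambda_n=\Big(\frac{q+1}{M\,|\nabla\phi(x_n)|^{q}}\Big)^{1/(q+1)},$$

which stops if $x_n=\bar x$. It is a rescaled gradient method in the sense of [20]. The length of its step is the lower bound for $|x_n-\bar x|$ provided by (2). As in the analysis of subgradient methods in [11], the proof below uses only convexity and growth.

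**Theorem 4.1.** *Let $\phi$ satisfy $(\mathcal H_2)$. Any sequence generated by $(RG)$ satisfies*

$$|x_{n+1}-\bar x|^2\le\big(1-\kappa^{-2/(q+2)}\big)\,|x_n-\bar x|^2.$$

*Proof.* Assume that $\min\phi=0$. Write $g=\nabla\phi(x_n)$, $u=g/|g|$, $r=|x_n-\bar x|$ and $s=\lambda_n|g|$, so that $|g|=Ms^{p-1}/(p-1)$. By convexity and (3),

$$\frac{Ms^p}{p(p-1)}\ge\phi(\bar x+su)\ge\frac{m\,r^p}{p(p-1)}+|g|\big(s-\langle u,x_n-\bar x\rangle\big).$$

Dividing by $|g|$ gives $\langle u,x_n-\bar x\rangle\ge(1-\frac1p)s+\frac{1}{p\kappa}r^ps^{1-p}$. Therefore

$$r^2-|x_{n+1}-\bar x|^2=2s\langle u,x_n-\bar x\rangle-s^2\ge\Big(1-\frac2p\Big)s^2+\frac2p\,\frac{r^ps^{2-p}}{\kappa}\ge\kappa^{-2/p}r^2,$$

by the weighted arithmetic-geometric mean inequality. $\square$

### 4.2. Restarted accelerated methods

When $p<3k-2$, we use the restarting technique of [16] and the following known result. Let $F:\mathbb R^d\to\mathbb R$ be convex, with $D^{k-1}F$ Lipschitz continuous of constant $\Gamma$, and with a minimizer within distance $1$ of the starting point. Then a deterministic method finds $x$ such that $F(x)-\min F\le\epsilon$ with at most

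$$C\big(1+(\Gamma/\epsilon)^{2/(3k-2)}\big)\tag{13}$$

evaluations of $F$ and its derivatives up to order $k-1$. This is due to Nesterov [18] for $k=2$, and to Kovalev and Gasnikov [15, Theorem 5] for $k\ge3$.

**Theorem 4.2.** *Let $H=\mathbb R^d$ and $k\le p\le3k-2$, and let $\phi$ satisfy $(\mathcal H_k)$. Given $R>0$ and a point within distance $R$ of $\bar x$, a deterministic method finds a point within distance $R/2$ of $\bar x$ with at most $C\kappa^{2/(3k-2)}$ queries.*

*Proof.* We may assume that the given point is $0$, that $R=M=1$, and that $\phi(0)=0$. The derivatives of $\phi$ of orders $1,\dots,k-1$ tend to zero at $\bar x$, so $\phi$ is of class $\mathcal C^{k-1}$. On the ball $|x|\le5$, the function $\phi$, these derivatives and the Lipschitz constant of $D^{k-1}\phi$ are bounded by $C$.

Let $\zeta$ be a fixed smooth radial function, equal to $1$ for $|x|\le3$ and to $0$ for $|x|\ge4$. Let $B(x)=\int_0^{|x|}\sigma(t-2)\,dt$, with $\sigma$ as in the proof of Lemma 3.1. The function $B$ is convex and vanishes for $|x|\le2$. It satisfies $\|D^kB\|\le C$ everywhere and $\nabla^2B\ge cI$ for $|x|\ge3$.

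For a large enough constant $C_2$ depending only on $k$, the function $F=\zeta\phi+C_2B$ is therefore convex, and $D^{k-1}F$ is $C$-Lipschitz. One query of $\phi$ gives one evaluation of $F$ and its derivatives. Since $F=\phi$ for $|x|\le2$, the point $\bar x$ minimizes $F$. By (3) and convexity, $F(x)-\min F\ge c/\kappa$ whenever $|x-\bar x|\ge1/2$. It suffices to apply (13) with $\epsilon=c/(2\kappa)$. $\square$

Let $\mathcal N(\varepsilon)$ be the least $n$ with the following property. In every finite dimension, some method achieves $|x_n-\bar x|\le\varepsilon R$ with probability at least $1/2$, for each $\phi$ satisfying $(\mathcal H_k)$ and $|x_0-\bar x|\le R$.

**Corollary 4.3.** *Let $q>0$, $2\le k\le q+2$ and $\gamma=\max\{q+2,3k-2\}$. If $\kappa^{2/\gamma}\ge K$ and $0<\varepsilon\le1/4$, then*

$$c\,\kappa^{2/\gamma}\ln(1/\varepsilon)\le\mathcal N(\varepsilon)\le C\,\kappa^{2/\gamma}\ln(1/\varepsilon),$$

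*where $c$ and $C$ depend only on $k$. If $q\ge3k-4$, the upper bound is achieved by $(RG)$.*

*Proof.* The lower bound follows from Theorem 3.5(b) with $\beta=1/4$, since $\ln\frac1{2\varepsilon}\ge\frac12\ln\frac1\varepsilon$. The upper bound follows from Theorem 4.1 if $\gamma=p$, and from repeated use of Theorem 4.2 otherwise. $\square$

For $k=2$ this is (1), with absolute constants. We do not know whether a choice of steplengths alone can reach the order $\sqrt\kappa$ when $0<q<2$.

### 4.3. The exact factor of algorithm (GCM)

We finally compare $(GCM)$ with these optimal rates. Put

$$\theta(h)=\max\Big\{1-\frac{h}{(q+1)\kappa},\ \frac{h\kappa}{q+1}-1\Big\}.$$

**Proposition 4.4.** *Let $h>0$. Under $(\mathcal H_2)$, any sequence generated by $(GCM)$ satisfies $|x_{n+1}-\bar x|\le\theta(h)\,|x_n-\bar x|$. Conversely, for every $\theta'<\theta(h)$ there are a function on $H=\mathbb R$ satisfying $(\mathcal H_2)$ and a sequence generated by $(GCM)$ such that $|x_{n+1}-\bar x|/|x_n-\bar x|$ is a constant greater than $\theta'$.*

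*Proof.* By (2), we have $x_{n+1}-\bar x=(I-\lambda_nA(x_n))(x_n-\bar x)$. Since $h/M\le\lambda_n|x_n-\bar x|^q\le h/m$, the spectrum of $\lambda_nA(x_n)$ lies between $\frac{h}{(q+1)\kappa}$ and $\frac{h\kappa}{q+1}$. This proves the first assertion.

For the converse, choose $\mu\in\,]m,M[$ and $\nu\in\{m,M\}$ such that $t=1-\frac{h\mu}{(q+1)\nu}$ satisfies $|t|>\theta'$ and $|t|\notin\{0,1\}$. This is possible with $(\mu,\nu)$ close to $(m,M)$ or to $(M,m)$.

Consider the continuous functions $w:\mathbb R\to[m,M]$ of period $\big|\ln|t|\big|$ such that $w(0)=\nu$. They form a convex set, on which $(q+1)\int_0^1w(\ln s)s^q\,ds$ takes values arbitrarily close to $m$ and to $M$. Choose $w$ for which this value is $\mu$, and define $\phi$ by

$$\phi''(x)=w(\ln|x|)\,|x|^q,\qquad\phi(0)=\phi'(0)=0.$$

Then $(\mathcal H_2)$ holds with $\bar x=0$. At each point $x=t^n$, periodicity gives $\phi'(x)=\mu|x|^qx/(q+1)$ and $\phi''(x)=\nu|x|^q$. Hence $(GCM)$ started at $1$ generates the sequence $(t^n)$. $\square$

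**Remark 4.5.** A contraction factor valid on the whole class, in all dimensions, thus exists exactly when $h<2(q+1)/\kappa$. For larger $h$ the algorithm can diverge. The best factor is

$$\min_{h>0}\theta(h)=\frac{\kappa^2-1}{\kappa^2+1},\qquad\text{attained at }h=\frac{2(q+1)\kappa}{\kappa^2+1}.$$

It does not depend on $q$, whereas the optimal exponent in (1) tends to zero as $q\to+\infty$.
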